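# Recovering Generic Decoders from Matched Encoder Features in Federated Learning for Image Semantic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated training of a joint source-channel coding (JSCC) autoencoder, a client with a weak uplink may send encoder outputs in place of a model update. We prove that such outputs can carry the decoder, although they never pass through it. We consider squared error, a Gaussian channel, and public images that are drawn from a density and known to the server. Features must be *matched*, that is, stationary for the client's per-image loss, and must have $k\ge2$ degrees of freedom. The decoder must satisfy a curvature condition, which holds for almost all tanh networks of any depth whose width and output size exceed twice the feature size.

Matched features then determine the decoder's loss profile up to a gain and an offset. Under a power penalty, they determine the decoder itself up to translation. For an analytic family with $N$ parameters, $2N+1$ features suffice. For generic tanh decoders with fixed hidden layers of width divisible by $k$, the threshold is $(1+o(1))N/k$ as the image size grows. Without any architecture assumption, an eigenvector computation recovers the profile from approximately matched features and a short header. Its bit cost at high accuracy is optimal up to a factor depending only on the feature size. Finally, for tanh decoders with optimal encoders and weight decay, one uploaded feature per round gives an $O(1/\sqrt T)$ stationarity rate for the image loss.

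## I. Introduction

Semantic communication spends channel resources on what the receiver's task needs. In image semantic communication (ISC), the usual design is a JSCC autoencoder trained across a noisy channel. Federated learning (FL) can keep this codec current without collecting private images, but uploading model updates is expensive.

Several schemes therefore upload features. The authors of [1] exchange encoder outputs together with intermediate decoder activations. Huh, Kim, and Choi [2] went further with FedSFR, in which weakly connected clients send only the encoder outputs of public images. The parameter server (PS) trains on these outputs by feature reconstruction (FR). The premise is that features convey the local model. However, the convergence analysis in [2] assumes that the server step is aligned with the missing update. Later work relates the FR error to the image error [3], adds differential privacy [4], and corrects FR steps that oppose aggregation [5]. None of these works determines what the features contain. Distillation can copy the encoder, but it is unclear why encoder outputs should reveal the decoder.

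We answer this question using the fact that the encoder was trained against the decoder. Its optimality condition turns each image-feature pair into $k$ linear equations on the decoder's loss profile. For matched features of public images, our contributions are as follows.

- We prove that these equations determine the profile of any curved decoder up to a gain and an offset. For a nondegenerate conditional-mean decoder under a power penalty, they determine affinely independent private images up to translation.
- We count the features needed. For analytic families, $2N+1$ suffice, even if the decoder was trained on the public images. For generic wide tanh networks, our upper and lower bounds agree asymptotically for large images when $k$ divides the width.
- We give a robust estimator that needs no knowledge of the architecture. With a short header, its bit cost at high accuracy is order-optimal among all messages a client could send.
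- For wide tanh decoders with optimal encoders and weight decay, we prove convergence of an FL algorithm whose uplink carries only features. No alignment assumption is needed.

To our knowledge, no earlier result identifies a JSCC decoder from encoder outputs, but several ingredients have precedents. Encoder optimality conditions appear in [6], and fitting their residuals is standard in inverse optimization [7]. Recent results in that area concern prediction of decisions from finitely many parameters [8] and identification of bilinear transport costs through curvature [9]. Here the unknown is an arbitrary nonlinear map. The exact case of Lemma 1 is a classical type of argument about immersions with a common Gauss map (cf. [10]), and recognizing Voronoi diagrams [11] is a discrete analogue. Theorem 2 adapts Sontag's dimension count [12]. The linearization in Section V resembles that of subliminal learning [13].

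## II. System Model

**TABLE I. Notation.**

| Notation | Description |
|---|---|
| $n$, $d$ | Image size and feature size |
| $\mathcal Y$, $k$ | Feature space and its dimension |
| $M=(m,\psi)$ | Loss profile of a decoder |
| $N$, $h$ | Number of decoder parameters and hidden width |
| $s$, $T$ | Numbers of features and global iterations |

### A. Image Semantic Communication

An encoder maps an image $x\in\mathbb R^n$ to a feature $y\in\mathcal Y\subseteq\mathbb R^d$. The receiver observes $y+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_d)$ and $\sigma>0$. It applies a *decoder*, which is any bounded measurable map $g:\mathbb R^d\to\mathbb R^n$. We treat two power models, always with $k\ge2$:

- **(S)** Normalized features, as in [2]: $\mathcal Y$ is the unit sphere, $k=d-1$, and $\lambda=0$.
- **(P)** A power penalty: $\mathcal Y=\mathbb R^d$, $k=d$, and $\lambda>0$ is known.

With $\bar x=(-x,1)$, the loss of sending $x$ as $y$ is

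$$
\ell_g(x,y)=\tfrac12\mathbb E\|x-g(y+\xi)\|^2+\tfrac\lambda2\|y\|^2=\tfrac12\|x\|^2+\langle\bar x,M_g(y)\rangle ,
$$

where the *profile* $M_g=(m,\psi):\mathcal Y\to\mathbb R^{n+1}$ is given by

$$
m(y)=\mathbb E\,g(y+\xi),\qquad \psi(y)=\tfrac12\mathbb E\|g(y+\xi)\|^2+\tfrac\lambda2\|y\|^2 .
$$

The profile determines the performance of $g$ with every encoder on every source. Both expectations extend to entire functions bounded by $Ce^{\|\operatorname{Im}y\|^2/(2\sigma^2)}$, so profiles are real analytic. We write

$$
[M]=\{aM+b:\ a\in\mathbb R,\ b\in\mathbb R^{n+1}\}
$$

for the maps that differ from $M$ by a gain and an offset.

### B. Federated Learning

Client $j$ has weight $p_j$, with $\sum_jp_j=1$, and an arbitrary private image distribution $\mu_j$ on the unit ball. Public images are known to the PS. They are drawn from a law $\pi$ with bounded density on the unit ball. Slight shared noise and rescaling turn any public dataset into such a law.

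A family $\{g_w:w\in\mathbb R^N\}$ is *analytic* if its profile $M_w(y)$ is jointly real analytic in $(w,y)$. Our main example is

$$
g_w=W\phi_\beta,\qquad \phi_\beta(z)=\tanh\big(B_q\cdots\tanh(B_1\tanh z+c_1)\cdots+c_q\big).\tag{1}
$$

It has $q\ge1$ hidden layers of width $h$, and we always assume $n,h\ge2d+1$. If $\beta$ has $p$ entries, then $N=nh+p$. The input stage $\tanh z$ is bounded, so $g_w(z)$ extends holomorphically in $w$, locally and uniformly in $z$. Hence this family is analytic.

## III. FL with Semantic Feature Matching

Let $D$ denote differentiation along $\mathcal Y$. For $u:\mathcal Y\to\mathbb R^{n+1}$, define the residual

$$
r_u(x,y)=Du(y)^{\mathsf T}\bar x .
$$

It is linear in $u$, and $r_{M_g}=\nabla_y\ell_g$. A feature $y$ is *matched* to $x$ for $g$ if $r_{M_g}(x,y)=0$.

An optimal encoder produces matched features. A neural encoder does so on its training images at any stationary point of the empirical loss where the Jacobian of its stacked features is onto. This follows from the chain rule. More generally, the Hessian of $\ell_g(x,\cdot)$ is bounded for $\|x\|\le1$, so

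$$
\|r_{M_g}(x,y)\|^2\le C\Big(\ell_g(x,y)-\min_{y'}\ell_g(x,y')\Big).
$$

Thus a nearly optimal encoder is nearly matched.

We let the PS minimize the squared residual in place of the FR loss. Unlike FR, this uses the public images. Some reference in image space is necessary, because rotating the images and the codec together leaves all features unchanged.

For the networks (1), let $f_w(x)$ be a jointly measurable minimizer of $\ell_w(x,\cdot)$, and write $r_w=r_{M_w}$. With weight decay $\kappa>0$, the global objective is

$$
F(w)=\sum_jp_j\,\mathbb E_{x\sim\mu_j}\ell_w(x,f_w(x))+\tfrac\kappa2\|w\|^2 .
$$

Let $G(w)$ be its gradient with the features held fixed. It equals $\nabla F(w)$ wherever $F$ is differentiable. Global iteration $t$ has four steps.

1. The PS selects client $j$ with probability $p_j$. It sends $w^{(t)}$ and an independent perturbation $e$, uniform on a centered ball of any fixed positive radius.
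2. The client computes a mini-batch gradient $\hat G$ at $w^{(t)}$ on its private data, including weight decay. It sets $w'=w^{(t)}+e-\eta_c\hat G$.
3. The client uploads $y=f_{w'}(x)$ for one fresh public image $x\sim\pi$.
4. The PS sets

$$
w^{(t+1)}=w^{(t)}-\nabla_w\tfrac12\|r_w(x,y)\|^2\Big|_{w=w^{(t)}+e}.\tag{2}
$$

Section IV studies what a batch of features reveals, and Section V analyzes (2).

## IV. Identifiability Analysis

We use two standard facts about real analytic sets [14].

**(F1)** An analytic set is a countable union of analytic submanifolds, on each of which a given analytic map can be taken to have constant rank. A proper analytic subset of a connected manifold has positive codimension.

**(F2)** If $Z\subseteq\mathcal A\times\mathcal B$ is analytic, then the union of its fibers over $\mathcal A$ that have dimension at most $j$ has dimension at most $\dim\mathcal A+j$. This follows by applying (F1) to the projection.

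### A. Rigidity

Call a set $\mathcal H$ of symmetric $k\times k$ matrices *rigid* if the only matrices $A$ that make $HA$ symmetric for all $H\in\mathcal H$ are multiples of the identity.

**Definition 1.** A decoder is *curved* if

(i) $Dm$ has rank $k$ everywhere, and

(ii) at some $y_0$, the set $\{\nabla^2\langle\nu,m\rangle(y_0):Dm(y_0)^{\mathsf T}\nu=0\}$ is rigid.

These Hessians are taken at critical points, so (ii) does not depend on the chart. At a given point, full rank and rigidity are rank conditions. After clearing a Gram determinant, they say that a polynomial in the first two derivatives of $m$ is nonzero. By analyticity, a curved decoder satisfies (ii) at almost every point.

Some nonlinearity is needed. In model (P), the unbounded linear maps $az$ and $(\lambda/a)z$ have the same optimal encoder $ax/(a^2+\lambda)$.

For an immersion $P$ into $\mathbb R^{n+1}$, let $\Pi_P(y)$ be the projector onto the orthogonal complement of the range of $DP(y)$.

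**Lemma 1.** *Let $g$ be curved, with $y_0$ as in (ii). There are a coordinate ball $U$ around $y_0$ and a constant $C$ with the following property. For every smooth $P$ close enough to $M_g$ in $C^3(U)$ and every smooth $u$, some $a\in\mathbb R$ and $b\in\mathbb R^{n+1}$ satisfy*

$$
\sup_U\|u-aP-b\|\le C\|\Pi_PDu\|_{C^2(U)} .
$$

*Proof.* Write $Du=DP\,A+\omega$, where $\omega=\Pi_PDu$ has columns $\omega_j$. Applying $\Pi_P$ to $\partial_i\partial_ju=\partial_j\partial_iu$ gives

$$
\sum_l\Pi_P\big(\partial_i\partial_lP\,A_{lj}-\partial_j\partial_lP\,A_{li}\big)=\Pi_P(\partial_j\omega_i-\partial_i\omega_j).
$$

The left side is a linear map of $A$ that annihilates scalar matrices. Take $P=M_g$ and $y=y_0$, and pair it with $(\nu,0)$, where $Dm(y_0)^{\mathsf T}\nu=0$. The result is $(HA)_{ij}-(HA)_{ji}$ with $H=\nabla^2\langle\nu,m\rangle(y_0)$. By (ii), the map is injective on trace-free matrices.

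For small $U$ and nearby $P$, it therefore has a left inverse with uniformly bounded $C^1$ norm. Writing $A=a(y)I+A^\circ$ with $A^\circ$ trace-free, we obtain $\|A^\circ\|_{C^1}\le C\|\omega\|_{C^2}$. Hence $Du=a\,DP+E$ with $\|E\|_{C^1}\le C\|\omega\|_{C^2}$.

Equating mixed derivatives again gives

$$
\partial_ia\,\partial_jP-\partial_ja\,\partial_iP=\partial_jE_i-\partial_iE_j .
$$

The columns of $DP$ are uniformly independent and $k\ge2$, so $\|\nabla a\|\le C\|\omega\|_{C^2}$. The same bound holds for $D(u-a(y_0)P)$, and integration finishes the proof. ∎

**Lemma 2.** *Let $g$ be curved with profile $M$, and let $u\notin[M]$ be analytic. The set $\{(x,y):r_M=r_u=0\}$ has dimension at most $n-1$, whereas $\{r_M=0\}$ has dimension $n$. In particular, almost no image has a feature at which both residuals vanish.*

*Proof.* By (i), the images matched to a given $y$ form an affine space of dimension $n-k$. So $\{r_M=0\}$ is a connected analytic $n$-manifold. The vectors $\bar x$ from the fiber over $y$ span a space of dimension $n-k+1$, which must be the range of $\Pi_M(y)$.

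If $r_u$ vanished on the whole manifold, then $\Pi_MDu=0$. Lemma 1 and analytic continuation would give $u\in[M]$. Now apply (F1). ∎

**Theorem 1.** *Let $g$ be curved and let $\tilde g$ be any decoder. Suppose that each image in a set of positive Lebesgue measure has a feature matched for both. Then $M_{\tilde g}\in[M_g]$.*

*In model (P), this implies $\tilde g=g+b$ almost everywhere, where $\langle b,g\rangle$ is almost everywhere constant. Thus $\tilde g=g$ unless $g$ takes values in an affine hyperplane almost everywhere.*

*Proof.* The first claim is Lemma 2. In (P), both $\psi$ and $\tilde\psi$ equal $\frac\lambda2\|y\|^2+O(1)$, so the gain is $1$. Thus $\tilde m=m+b$. Gaussian convolution is injective on bounded functions, so $\tilde g=g+b$. Finally, $\tilde\psi-\psi=\langle b,m\rangle+\frac12\|b\|^2$ is constant, and injectivity applies once more. ∎

The public images need not resemble the private ones. Hence encoding only public images does not by itself protect private data.

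**Corollary 1.** *In model (P), let $g$ be the conditional-mean decoder of affinely independent images $x_0,\dots,x_J$, sent with positive probabilities as distinct features $y_0,\dots,y_J$. Suppose that the $y_i$ affinely span $\mathbb R^d$ and that*

$$
\Big\{\sum_i\nu_iy_iy_i^{\mathsf T}:\ \sum_i\nu_i=0,\ \sum_i\nu_iy_i=0\Big\}
$$

*is rigid. Among such datasets, matched features on a set of positive measure determine the $x_i$ up to order and a common translation.*

For $J\ge2d+2$, the feature condition holds almost everywhere. Indeed, it is polynomial and holds when the features include $0$, the signed basis vectors, and $\pm(1,\dots,1)$.

*Proof.* We have $g=\sum_ix_iS_i$, where $S_i=E_i/Z$, $Z=\sum_iE_i$, and $E_i(z)$ is a positive multiple of $e^{\langle y_i,z\rangle/\sigma^2}$. By affine independence, curvature may be checked on the map $y\mapsto(\mathbb ES_i(y+\xi))_{i\ge1}$.

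The Jacobian of $\sum_iy_iS_i$ is the posterior feature covariance divided by $\sigma^2$. It is positive definite, and so is its expectation. This gives (i).

For (ii), relabel the features and choose $v$ so that $a_i=(y_i-y_0)/\sigma^2$ satisfies $\langle a_i,v\rangle<0$ for $i\ge1$. By dominated convergence,

$$
e^{-R\langle a_i,v\rangle}\,\mathbb ES_i(Rv+y+\xi)\longrightarrow C_ie^{\langle a_i,y\rangle},\qquad C_i>0,
$$

together with two derivatives, as $R\to\infty$. The Hessians in (ii) for the limit at $y=0$ are exactly the assumed rigid set. Rigidity is an open condition, so $g$ is curved.

By Theorem 1, it remains to show that $g$ determines its representation. The pixels of $g$ and the constants span the same space as the $S_i$. For a second representation, both $Z/\tilde Z$ and its reciprocal are therefore finite sums of exponentials. Comparing extreme exponents in their product shows that each has a single term. So each $\tilde S_j$ is a multiple of a different $S_i$. Both families sum to one, so they coincide, and the images coincide as well. ∎

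### B. Number of Features

**Theorem 2.** *Consider an analytic family with $N$ parameters. For almost every list of $s=2N+1$ images, the following holds simultaneously for all $w,\tilde w$ with $g_w$ curved. If each image has a feature matched for both decoders, then $M_{\tilde w}\in[M_w]$.*

*Proof.* Consider the analytic set of tuples $(w,\tilde w,(x_i,y_i)_{i\le s})$ in which all pairs are matched for both decoders. By Lemma 2, its fiber over a violating pair $(w,\tilde w)$ has dimension at most $s(n-1)$. By (F2), the violating tuples have dimension at most $2N+s(n-1)<sn$. Their projection onto the images is a null set. ∎

The statement is uniform in $w$, so the decoder may have been trained on these very images, as in [2]. For generic networks, far fewer features can suffice.

**Lemma 3.** *For the networks (1), almost every $g_w$ is curved. Moreover, let $\bar\phi(y)=\mathbb E\phi_\beta(y+\xi)$, and fix distinct $y_1,\dots,y_t$ with $tk\ge h$. For almost every $\beta$, the matrix $[D\bar\phi(y_1)\ \cdots\ D\bar\phi(y_t)]$ has rank $h$.*

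*Proof.* The input $\chi(z)$ to the last hidden layer is bounded and continuous. It is injective when the earlier weight matrices have full column rank, and we fix such weights. For any finite set of distinct $y_i$ and tangent vectors $v_i$, not all zero,

$$
\sum_i\partial_{v_i}\mathbb E\tanh\big(\langle b,\chi(y_i+\xi)\rangle+c\big)=\int\tanh\big(\langle b,\chi\rangle+c\big)\,d\nu .\tag{3}
$$

Here $\nu$ has density proportional to $\sum_i\langle v_i,z-y_i\rangle e^{-\|z-y_i\|^2/(2\sigma^2)}$. It has total mass zero. It is nonzero because distinct exponentials are independent over the polynomials. Its image under $\chi$ is thus a nonzero, compactly supported signed measure. By Cybenko's lemma [15], such a measure cannot annihilate all affine ridge functions of a sigmoid. Hence (3) is not identically zero in $(b,c)$.

*Rank.* The stacked gradients of single neurons therefore span $\mathbb R^{tk}$, and we can choose $h$ independent ones. Analyticity gives the claim for almost every $\beta$.

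*Condition (i).* Fix a unit tangent vector $(y,v)$. By (3), the equation $D\bar\phi(y)v=0$ has codimension at least $h$ in the parameters of the last hidden layer. The unit tangent bundle has dimension $2k-1<h$. By (F2), $\bar\phi$ is almost always an immersion. In that case $WD\bar\phi(y)v=0$ has codimension $n>2k-1$ in $W$, so $m$ is almost always an immersion too.

*Condition (ii).* Take $y_0=0$ in (P) and $y_0=(0,\dots,0,1)$ in (S), with the first $k$ coordinates as a chart. It suffices to verify the polynomial condition for one limit of networks. Put $\zeta_j=\tanh z_j$ and, summing over $j\le k$,

$$
g^*=\Big(\zeta_1,\dots,\zeta_k,\ \sum\zeta_j^2,\ \sum j\zeta_j^2,\ \big(\sum\zeta_j\big)^2,\ 0,\dots,0\Big).
$$

Up to additive constants, $g^*$ is a uniform limit of networks. Earlier layers pass $\zeta$ through $\tanh(\tau\,\cdot)/\tau$ with $\tau\to0$. In the last hidden layer, $k$ neurons supply the linear terms. Another $k+1$ supply the squares, through the second-order expansion of $\tanh(1+\tau\,\cdot)$.

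At $y_0$, the first $k$ coordinates of $m^*$ have Jacobian $\alpha_1I$, where $\alpha_1=\mathbb E\tanh'\xi_1>0$. The next three have zero gradient. Their Hessians are $\alpha_2I$, $\alpha_2\operatorname{diag}(1,\dots,k)$, and a matrix whose off-diagonal entries all equal $2\alpha_1^2$. Here $\alpha_2=\sigma^{-4}\operatorname{Cov}(\tanh^2\xi_1,\xi_1^2)>0$. In turn, these three matrices force $A$ to be symmetric, diagonal, and scalar. ∎

Let $s^*$ be the least $s$ with the following property. For almost every $(w,x_1,\dots,x_s)$ and every choice of matched features, each curved $g_{\tilde w}$ for which they are also matched satisfies $M_{\tilde w}\in[M_w]$.

**Theorem 3.** *For the networks (1),*

$$
\frac{(n-k)h}{k}\le s^*\le(n-k)\Big\lceil\frac hk\Big\rceil+kh+p+1 .
$$

*In particular, if $k$ divides $h$ and $n\to\infty$ with $d$ and the hidden layers fixed, then $s^*=(1+o(1))N/k$.*

*Proof.* Let $V(w)=\{v:\partial_vM_w\in[M_w]\}$. When $M_w$ is nonconstant, $V(w)$ is isomorphic to the kernel of $(v,a)\mapsto\partial_vDM_w-aDM_w$. This map is analytic in $w$. So there is a number $\rho$ such that $\dim V(w)\ge N-\rho$ for all such $w$, with equality almost everywhere.

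Let $\mathcal I_t$ be the set of tuples $(w,(x_i,y_i)_{i\le t})$ of matched pairs at which each $Dm_w(y_i)$ has rank $k$. It is an analytic manifold of dimension $N+tn$. On it, define the $tk\times N$ matrix

$$
\Gamma_tv=\big(r_{\partial_vM_w}(x_i,y_i)\big)_{i\le t}.
$$

Its kernel contains $V(w)$, so its maximal rank $\rho_t$ is at most $\rho$.

This maximum is attained almost everywhere. To see this, obtain each $x_i$ by projecting a free point of $\mathbb R^n$ onto the fiber over $y_i$. After multiplication by Gram determinants, the rank conditions become analytic on the connected manifold $\mathbb R^N\times(\mathbb R^n\times\mathcal Y)^t$.

*Step 1: Rank growth.* Put $t_0=\lceil h/k\rceil$ and fix distinct $y_1,\dots,y_{t_0}$. By Lemma 3, choose $w$ so that the stacked $D\bar\phi(y_i)$ have rank $h$ and the top $k\times k$ block of each $Dm_w(y_i)$ is invertible. The last $n-k$ pixels are then free coordinates on each fiber.

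For every $i\le t_0$ and $j>k$, take the image over $y_i$ whose $j$th pixel is $\tau$ and whose other free pixels are zero. Let $v$ perturb only the last $n-k$ rows of $W$, by vectors $v_j$. The corresponding residual is

$$
-\tau D\bar\phi(y_i)^{\mathsf T}v_j+\nabla\partial_v\psi_w(y_i).
$$

The second term does not depend on $\tau$. For large $\tau$, these residuals therefore determine $v$. Hence

$$
\rho\ge\rho_{(n-k)t_0}\ge(n-k)h .
$$

Whenever $\rho_t<\rho$, a generic tuple has some $v\in\ker\Gamma_t\setminus V(w)$. Lemma 2 supplies a matched pair that detects $v$, so $\rho_{t+1}>\rho_t$. Since $\rho\le nh+p$, we have $\rho_t=\rho$ for $t=(n-k)t_0+kh+p$.

*Step 2: Global uniqueness.* Fix this $t$, and let $\Phi$ be the map on $\mathcal I_t$ that forgets $w$. Its rank is $tn+\operatorname{rank}\Gamma_t$. Let $\Sigma$ be the null analytic set where this rank is below $tn+\rho$. By (F1), $\Phi(\Sigma)$ has dimension below $tn+\rho$. Off $\Sigma$, the map $\Phi$ is locally a submersion onto a manifold of that dimension. So $\Phi^{-1}(\Phi(\Sigma))$ is null.

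Every fiber that avoids $\Sigma$ is a manifold with countably many components. Its tangent space at $\tilde w$ has dimension $N-\rho$ and contains $V(\tilde w)$, so it equals $V(\tilde w)$. Along a smooth path in the fiber, $\frac{d}{d\tau}DM=a(\tau)DM$. Hence $[M]$ is constant on each component.

The projection of $\mathcal I_t$ to $(w,x_1,\dots,x_t)$ is a smooth map between manifolds of equal dimension. It sends null sets to null sets, and by Sard's theorem almost every value has countably many preimages. So for almost every $(w,x_1,\dots,x_t)$, only countably many classes $[M_{\tilde w}]$ survive, over all choices of features. Curved decoders in one class have the same matched pairs. By Lemma 2, almost any additional image eliminates every wrong class.

*Step 3: Converse.* Suppose $sk<\rho$. Near almost every point of $\mathcal I_s$, the map $\Phi$ has constant rank, and its fiber has dimension greater than $\dim V(w)$. A nonempty open part of that fiber therefore has $M_{\tilde w}\notin[M_w]$. By Lemma 3 and Fubini's theorem, almost every local fiber consists almost entirely of curved decoders. Matched features always exist, since minimizers do. Thus identification fails almost everywhere, and $ks^*\ge\rho\ge(n-k)h$. ∎

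In the limit of Theorem 3, each real degree of freedom of a feature conveys one decoder parameter.

### C. Inexact Features and Uplink Cost

We now drop the architecture and allow mismatch. The PS knows only a bound $B$ on the decoders under consideration. In (S), let $\mathcal K=\mathcal Y$. In (P), let $\mathcal K$ be a centered closed ball of radius at least one, outside which $\|r_{M_g}(x,y)\|\ge1$ for all $\|x\|\le1$ and $\|g\|_\infty\le B$. Such a ball exists because $r_{M_g}=\lambda y+O(1)$. It contains every optimal feature.

Fix $y_*\in\mathcal K$ and a unit tangent direction $\partial_1$ there. To fix the gain and offset, the client adds a header containing $M_g(y_*)$ and $\partial_1M_g(y_*)$, which is $2n+2$ numbers. For a mismatch level $\eta$, put

$$
\Lambda(\eta)=\frac{\log(1/\eta)}{\log\log(1/\eta)},\qquad L=\lceil3\Lambda(\eta)\rceil .
$$

Let $\mathcal P$ be the space of polynomial maps $\mathcal K\to\mathbb R^{n+1}$ of degree at most $L$ that vanish at $y_*$, with the $L^2(\mathcal K)$ norm. Its dimension is $O_d(nL^k)$. The PS solves the eigenvector problem

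$$
\hat u\in\arg\min_{u\in\mathcal P,\ \|u\|=1}\ \frac1s\sum_{i=1}^s\|r_u(x_i,y_i)\|^2 .\tag{4}
$$

It outputs $\hat M=\hat a\hat u+\hat b$. Here $\hat b$ is the header value, and $\hat a$ fits the header derivative by least squares.

**Theorem 4.** *Let $g_0$ be curved with $\|g_0\|_\infty<B$, and let $\delta\in(0,1)$. For every sufficiently small sup-norm ball $\mathcal G$ of decoders around $g_0$, the following hold with constants $C_d,c_d>0$ depending only on $d$.*

*(a) Let $g\in\mathcal G$ and $s=\lceil C_dn\Lambda(\eta)^k\rceil$. Let the pairs $(x_i,y_i)$ be i.i.d., with $x_i\sim\pi$ and $\mathbb E\|r_{M_g}(x_i,y_i)\|^2\le\eta^2$. Let the header have error at most $\eta$. Then*

$$
\sup_{\mathcal K}\|\hat M-M_g\|\le\eta^{1-\delta}
$$

*with probability tending to one as $\eta\to0$, uniformly over $\mathcal G$.*

*(b) For small $\epsilon$, any message that conveys $M_g$ on $\mathcal K$ to uniform error $\epsilon$, with probability at least $1/2$ for every $g\in\mathcal G$, needs at least $c_dn\Lambda(\epsilon)^k\log(1/\epsilon)$ bits.*

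*Proof of (a).* Constants $C,c$ may depend on the fixed data, but not on $\eta$ or $g$. Put $\alpha=\delta/4$ and $\eta_j=\eta^{1-j\alpha}$, and note that $C^L=\eta^{-o(1)}$.

With probability at least $1-s\eta^{2\alpha}\to1$, all residuals are at most $\eta_1$. Condition on this event. The pairs remain i.i.d., the features lie in $\mathcal K$, and the image density at most doubles.

We use the Remez inequality [16], combined with Markov's derivative inequality, in the following form. For each $\theta>0$ there is $C$ such that

$$
\|Q\|_{C^2(\mathcal K)}\le C^{j}\sup_E|Q|\tag{5}
$$

for all polynomials $Q$ of degree at most $j$, $j\ge1$, and all $E\subseteq\mathcal K$ of measure at least $\theta$. The spherical case follows from that of a ball by two stereographic projections. In particular, $\|u\|_{C^2}\le C^L\|u\|$ on $\mathcal P$.

*Step 1: Approximation.* Apply Cauchy's estimate at radius $\sqrt L$ to the entire extension of $M_g$. Its Taylor polynomial of degree $L$ has $C^3(\mathcal K)$ error at most $(C/\sqrt L)^L=\eta^{3/2-o(1)}$. So some $P\in\mathcal P$ is within $\eta$ of $M_g-M_g(y_*)$ in $C^3$.

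Also, $\|M_g-M_{g_0}\|_{C^3}\le C\|g-g_0\|_\infty$. Hence $DP$ has uniformly full rank on $\mathcal K$. Lemma 1 applies to $P$, up to an additive constant, on a fixed $U\subseteq\mathcal K$.

*Step 2: Wrong profiles have large normal derivatives.* Call a unit vector $u\in\mathcal P$ *far* if $\operatorname{dist}(u,\mathbb RP)\ge\eta_3$. Fix $\theta>0$ and put $\omega=\Pi_PDu$. We claim that for small $\eta$ and every far $u$, the set

$$
E=\{y\in\mathcal K:\|\omega(y)\|_{\rm op}\le\eta_2/\theta\}
$$

has measure below $\theta$.

By Cramer's rule, $\omega$ is a polynomial of degree $O(L)$ divided by the Gram determinant of $DP$. That determinant is bounded below and bounded in $C^2$. If $|E|\ge\theta$, then (5) gives $\|\omega\|_{C^2}\le C^L\eta_2$. Lemma 1 bounds some $u-aP-b$ by $C^L\eta_2$ on $U$, and (5) extends the bound to $\mathcal K$. Evaluating at $y_*$ bounds $b$ as well. Thus $\operatorname{dist}(u,\mathbb RP)\le C^L\eta_2<\eta_3$, a contradiction.

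*Step 3: One image detects a far profile.* Fix a far $u$. Call $x$ in the unit ball *bad* if some $y\in\mathcal K$ has $\|r_{M_g}(x,y)\|\le\eta_1$ and $\|r_u(x,y)\|\le\eta_2$. Every $y'\in\mathcal K$ within $\eta_1$ of this $y$ then satisfies

$$
\|(I-\Pi_P(y'))\bar x\|\le C\eta_1,\qquad\|\omega(y')^{\mathsf T}\bar x\|\le\eta_2+C^L\eta_1\le2\eta_2 .\tag{6}
$$

These $y'$ have measure at least $c\eta_1^k$.

Now fix $y'$. The first inequality confines $k$ orthogonal components of $\bar x$ to size $C\eta_1$. If $y'\notin E$, the second confines one further orthogonal component to size $2\theta$, namely the component along the top left singular vector of $\omega(y')$. The images satisfying (6) therefore have volume at most $C\eta_1^k$, and at most $C\theta\eta_1^k$ when $y'\notin E$. Indeed, the cone $\{\tau\bar x:0\le\tau\le1\}$ over them obeys the same constraints and has $1/(n+1)$ times their volume.

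By Fubini's theorem, bad images have probability at most $C(|E|+\theta)\le2C\theta$, with $C$ independent of $\theta$. Fix $\theta$ so that this is at most $1/4$.

*Step 4: Uniformity.* The event $\|r_u(x,y)\|>\eta_2$ is a quadratic inequality in the coefficients of $u$. Such events have VC dimension $O(\dim\mathcal P)$. Once $s$ exceeds a universal multiple of $\dim\mathcal P$, all their frequencies are within $1/4$ of their probabilities, except with probability $O(e^{-cs})$ [17, Chs. 4 and 8].

Every far $u$ then has objective at least $\eta_2^2/2$ in (4). The candidate $P/\|P\|$ has objective at most $C\eta_1^2$, so $\hat u$ is not far. By (5),

$$
\|\hat u-aP\|_{C^1}\le C^L\eta_3\quad\text{for some }c\le|a|\le C .
$$

Since $\|\partial_1P(y_*)\|\ge c$, the fitted gain is $\hat a=1/a+O(C^L\eta_3)$. The final error is at most $C^L\eta_3\le\eta^{1-\delta}$. ∎

*Proof of (b).* Put $L'=\lfloor\Lambda(\epsilon)/(8k)\rfloor$. Add to each pixel of $g_0$ its own sum

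$$
\sum_{\alpha\in\{0,\dots,L'\}^k}a_\alpha\prod_{l\le k}\cos(\alpha_lz_l/L'),\qquad a_\alpha\in\epsilon^{1/2}\mathbb Z\cap[0,\epsilon^{1/4}] .
$$

For small $\epsilon$, this gives at least $\epsilon^{-n(L'+1)^k/4}$ decoders in $\mathcal G$.

Gaussian smoothing multiplies each coefficient by at least $e^{-k\sigma^2/2}$. The result is a Chebyshev expansion in the variables $\cos(y_l/L')$. As $y$ ranges over $\mathcal K$, these variables cover a cube of side at least $1/(4kL'^2)$. Apply Chebyshev's extremal inequality in each variable. Every smoothed coefficient is then at most

$$
2^k(32kL'^2)^{kL'}=\epsilon^{-1/4-o(1)}
$$

times the supremum on $\mathcal K$. Distinct profiles are thus at least $\epsilon^{3/4+o(1)}>2\epsilon$ apart. For fixed shared randomness, each message can be correct for at most one of them, and the bound follows. ∎

Quantizing matched features to precision of order $\epsilon^2$ and applying (a) costs $O_d(n\Lambda(\epsilon)^k\log(1/\epsilon))$ bits. By (b), no compressed model update improves on this order, even if the PS knows $g_0$.

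The PS can also turn an $\epsilon$-accurate profile into a decoder. It chooses any $\hat g$ bounded by $B$ with $\|m_{\hat g}-\hat m\|\le\epsilon$ and $\psi_{\hat g}\le\hat\psi+\epsilon$ on $\mathcal K$. These constraints are convex, and $g$ satisfies them. Any solution has $\ell_{\hat g}\le\ell_g+4\epsilon$ for all $\|x\|\le1$ and $y\in\mathcal K$.

## V. Convergence Analysis

Training does not require recovering each local decoder. We first show that no parameter direction is invisible throughout an open set.

**Lemma 4.** *For the networks (1), if $\partial_vM_w\in[M_w]$ for almost every $w$ in some ball, then $v=0$.*

*Proof.* By analyticity, the functions $\partial_vDm_w$ and $Dm_w$ are linearly dependent for every $w$. The vectors $v$ with this property form a linear space. This space is invariant under negating a row of $W$. Since tanh is odd, it is also invariant under negating all incoming and outgoing parameters of a neuron.

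Project onto the joint eigenspaces of these commuting involutions. If the space is nonzero, it contains a nonzero $v$ supported on a single weight, a single bias, or the incoming parameters of one first-layer neuron.

Choose $w$ to consist of two disjoint chains, with one neuron per layer, feeding two different pixels. Let the first chain contain the support of $v$. A chain with nonzero weights is a strictly monotone function of some $\langle b,\tanh z\rangle$. Its mean differs at $y=\pm\operatorname{sign}(b)/\|\operatorname{sign}(b)\|$, so it is nonconstant on $\mathcal Y$. Give the second chain nonzero weights.

Along $w+\tau v$, the second pixel does not change. Linear dependence then forces the differential of the first mean pixel to be independent of $\tau$. However, we can choose the first chain so that this differential is nonzero at $\tau=1$ and vanishes at $\tau=0$, provided $v$ moves a weight. If $v$ moves only a bias, the differential tends to zero as $\tau\to\infty$ by saturation. Either case is a contradiction. ∎

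**Theorem 5.** *Run the algorithm of Section III with the networks (1), optimal encoders, and $\kappa>0$, in either power model. For every $w^{(0)}$ and $\gamma\in(0,1)$, there are $c,C>0$ independent of $T$ such that $\eta_c=c/\sqrt T$ gives*

$$
\frac1T\sum_{t=0}^{T-1}\|G(w^{(t)})\|^2\le\frac C{\sqrt T}
$$

*with probability at least $1-\gamma$. The private distributions may differ arbitrarily.*

*Proof.* Let $\Gamma_w(x,y)=\partial_wr_w(x,y)$, and define

$$
Q(w)=\mathbb E_{x\sim\pi}\big[\Gamma_w^{\mathsf T}\Gamma_w(x,f_w(x))\big],\qquad\bar Q(w)=\mathbb E_eQ(w+e).
$$

The matrix $\bar Q$ is a ball average of a locally bounded function, so it is locally Lipschitz.

Suppose $v^{\mathsf T}\bar Q(w)v=0$. For almost every $w'$ in a ball, $r_{\partial_vM_{w'}}(x,f_{w'}(x))$ then vanishes for $\pi$-almost every $x$. Lemmas 2 and 3 give $\partial_vM_{w'}\in[M_{w'}]$, and Lemma 4 gives $v=0$. Hence $\bar Q(w)$ is positive definite at every $w$.

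Put $F_0=F(w^{(0)})+1$, and choose $R$ with $\kappa R^2/2\ge2F_0/\gamma$. By compactness, $\bar Q\succeq c_0I$ on $\|w\|\le R$ for some $c_0>0$. On bounded parameter sets, the optimal features, $\hat G$, and all derivatives used below are bounded.

Since $r_{w'}(x,y)=0$, Taylor expansion of (2) gives

$$
w^{(t)}-w^{(t+1)}=\eta_c\,\Gamma_{w'}^{\mathsf T}\Gamma_{w'}(x,y)\,\hat G+O(\eta_c^2).
$$

Averaging over $x$ and then $e$ replaces the matrix by

$$
\bar Q(w^{(t)}-\eta_c\hat G)=\bar Q(w^{(t)})+O(\eta_c).
$$

Averaging next over the client and its mini-batch shows that the mean step is $\eta_c\bar Q(w^{(t)})G(w^{(t)})+O(\eta_c^2)$.

Keeping the features fixed gives the upper bound $F(w+\Delta)\le F(w)+\langle G(w),\Delta\rangle+C\|\Delta\|^2$. Thus, when $\|w^{(t)}\|\le R$ and $\eta_c\le1$,

$$
\mathbb E_tF(w^{(t+1)})\le F(w^{(t)})-c_0\eta_c\|G(w^{(t)})\|^2+C_1\eta_c^2 .
$$

Choose $c\le1$ with $C_1c^2\le1$. Let $\tau$ be the smaller of $T$ and the first exit time from the ball. Summing up to $\tau$ yields

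$$
\mathbb EF(w^{(\tau)})+c_0\eta_c\,\mathbb E\sum_{t<\tau}\|G(w^{(t)})\|^2\le F_0 .
$$

Because $F(w)\ge\kappa\|w\|^2/2$, an exit has probability at most $\gamma/2$. By Markov's inequality, the sum exceeds $2F_0/(\gamma c_0\eta_c)$ with probability at most $\gamma/2$. The claim holds with $C=2F_0/(\gamma c_0c)$. ∎

Theorem 5 has the same order in $T$ as the bound in [2], but no client uploads a model update. The positive definiteness of $\bar Q$ supplies the alignment between the server step and the true gradient.

## VI. Conclusion

We showed that matched features of public images determine the profile of a curved JSCC decoder up to a gain and an offset. For generic wide tanh decoders, one feature coordinate conveys one parameter in the large-image limit of Theorem 3. With a short header, features are also an order-optimal description of the profile at high accuracy. With optimal encoders and weight decay, they suffice to train tanh decoders at rate $O(1/\sqrt T)$.

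These results establish the premise behind FedSFR under the stated conditions. They use the stationarity residual and give no guarantee for the FR loss itself. Theorem 4 is asymptotic with $d$ fixed, the constant in Theorem 5 is not quantified in terms of the architecture, and we report no experiments. Bounding these constants for practical convolutional codecs remains open.
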